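\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trn}{\mathsf{T}}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Sout}{S_{\mathsf{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Minimax Error of Noiseless Regression\\
and the Price of Leaving One Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
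An element of a Hilbert space with norm at most $B$ can be learned from $n$ noiseless i.i.d.\ measurements of norm at most $R$ with expected squared error $R^2B^2/(n+1)$. This guarantee is the expectation of a deterministic leave-one-out inequality, and that inequality is sharp. We show that the guarantee is not. When the second moments of the measurements are known, the minimax error equals $R^2B^2n^n/(n+1)^{n+1}$ for every $n$, which is smaller by a factor tending to $e$. An explicit one-pass algorithm attains this value. The factor can also be recovered deterministically, by holding out $m$ points instead of one. We find the best such inequality exactly when $n\ge(e-1)m$ and in the limit $m\to\infty$, and within a factor $9/8$ in all cases. Finally, an example shows that linear predictors need unlabeled data to get the full gain. Without it, the leading constant lies between $0.402$ and $0.52$, strictly between $1/e$ and $1$.
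\end{abstract}

\section{Introduction}

Many generalization bounds are obtained by proving an inequality for every data set and then taking its expectation. \citet{RR26} advocate this division of labor as a general method, and observe that it often reproduces the optimal statistical rates. Their first example is interpolation in a Hilbert space. If i.i.d.\ measurements of norm at most $R$ are labeled without noise by a model of norm at most $B$, their Corollary~1 shows that one of the first $n$ minimum-norm interpolants has expected squared error at most $R^2B^2/n$. The proof reduces the out-of-sample data to a single point. Their bound for the support vector machine, which has the same form, does so too. It is natural to ask how much is lost in these arguments, and at which step.

The constant $1$ in this bound has a long history. It is the constant in the online loss bound for the Widrow--Hoff rule \citep{CLW96}. Averaging turns such online bounds into the guarantee $R^2B^2/(n+1)$, both for minimum-norm interpolants \citep{LR23} and for Kaczmarz iterates \citep{DD26a}. The rate $1/n$ is also known for ridge regression \citep{MR22} and, in answer to a question of \citet{BBG20}, for the last Kaczmarz iterate \citep{DD26b}. We know of no earlier guarantee under these assumptions with a leading constant below $1$. In the other direction, the classical example of an atom that the sample may miss \citep[Ch.~14]{DGL96} gives the lower bound $c_nR^2B^2$, where
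\begin{align}\label{eq:cn}
c_n:=\max_{0\le p\le1}p(1-p)^n=\frac{n^n}{(n+1)^{n+1}}\sim\frac1{en}.
\end{align}
A gap of the same kind once existed for VC classes. There it was closed from below: \citet{LLS01} showed that the leave-one-out bound has the right constant in the worst case, so the missing atom is not the hardest example.

In this paper, we show that the opposite happens in Hilbert space. For learners that know the second moments of the measurements, the minimax error is \emph{exactly} $c_nR^2B^2$, for every $n$ and in every dimension. Thus no bounded kernel and no input distribution is harder than a single atom on the real line. Since the best leave-one-out inequality has constant $1/(n+1)$, passing through it costs precisely the factor $(1+1/n)^n$. The loss is caused by holding out only one point. We prove deterministic inequalities for $m$ held-out points whose constants tend to $c_n$ as $m$ grows. For learners that see only the labeled sample and return a linear predictor, we improve the leading constant from $1$ to $0.52$, and we construct an example that rules out any constant below $(\ln5)/4>1/e$. We do not determine this last constant exactly.

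Our deterministic problem is an instance of transductive learning \citep{Vapnik98}. For realizable problems, leave-one-out and i.i.d.\ guarantees are known to agree up to constant factors in considerable generality \citep{ADDST24,DKY24}, and \citet{TL16} give minimax lower bounds for classification with several held-out points. In random-design regression, \citet{Mourtada22} found the exact minimax risk when there is noise and no norm constraint. Under an ellipsoidal constraint, \citet{PWX24} characterize the minimax risk up to a constant by a variational problem over prior covariances, and \citet{AL25} study optimal linear rules, including the noiseless case. Those results concern a given design, whereas we identify the worst design and its exact value.

Our bounds with known second moments all come from one inequality for a preconditioned Kaczmarz step, proved in Section~\ref{sec:step}. In Section~\ref{sec:holdout} we iterate it, first on a fixed data set and then on i.i.d.\ data, and draw a consequence for classification. Section~\ref{sec:norm} shows that, in finite dimensions, minimum-norm interpolation comes arbitrarily close to these bounds after a change of norm. Section~\ref{sec:blind} treats algorithms that have no unlabeled data.

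\section{The basic setup}

Let $\cF$ be a real separable Hilbert space. We write $u\otimes u$ for the operator $g\mapsto\ip{u}{g}u$, and $\preceq$ for the usual order on self-adjoint operators. A sample $S$ is a finite list of pairs $(u,y)\in\cF\times\Reals$, with repetitions allowed, and a model $f\in\cF$ is evaluated by
\begin{align*}
L(S,f):=\frac1{|S|}\sum_{(u,y)\in S}(y-\ip{u}{f})^2.
\end{align*}
We call $S$ \emph{interpolable} if $L(S,f)=0$ for some $f$, and denote by $\hat f_S$ the interpolant of least norm. Kernel regression is the case where $u$ is the feature vector of an input.

\paragraph{The deterministic problem.} Fix $n,m\ge1$ and let $N:=n+m$. Let $S=((u_i,y_i))_{i=1}^N$ be interpolable, and put $R:=\max_i\|u_i\|$. Each set $J$ of $n$ indices splits $S$ into $\Sin$, indexed by $J$, and its complement $\Sout$. A \emph{rule} receives $u_1,\dots,u_N$, the set $J$, and the labels in $\Sin$, and returns a model $f_J$. We define $V(n,m)$ as the infimum of all $v$ for which some rule satisfies
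\begin{align}\label{eq:det}
\binom Nn^{-1}\sum_{|J|=n}L(\Sout,f_J)\le v\,R^2\|\hat f_S\|^2
\end{align}
for every interpolable $S$. For $m=1$, this is a leave-one-out inequality.

\paragraph{The stochastic problem.} Let $\mu$ be a distribution on $\cF$ with $\|u\|\le R$ almost surely, and let $\Sigma:=\Ex[u\otimes u]$. The sample consists of $n$ independent draws $u_k\sim\mu$ with labels $y_k=\ip{u_k}{f_\star}$, where $\|f_\star\|\le B$. The error of a model $f$ is
\begin{align*}
L_\mu(f):=\Ex_{u\sim\mu}\ip{u}{f_\star-f}^2=\ip{f_\star-f}{\Sigma(f_\star-f)}.
\end{align*}
The operator $\Sigma$ involves no labels. In approximation theory, where $L^2(\mu)$ is the prescribed error norm, it is part of the problem statement. In both problems we can divide every $u$ and $y$ by $R$, so we take $R=1$ in the proofs.

\section{A variational principle for a single measurement}\label{sec:step}

Let $g$ be the difference between the target and the current model. The usual argument tracks $\|g\|^2$, which each new measurement reduces by at least the squared prediction error. It thereby controls the sum of the errors over time, but gives no credit for their decay. We track a combination of $\|g\|^2$ and the error $\ip{g}{\Sigma g}$, and gradually move the weight from the first to the second. The next lemma shows that this combination contracts while the weight is being moved. In deterministic applications, its expectation is an average over a finite list.

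\begin{lemma}\label{lem:step}
Let $u$ be a random element of $\cF$ with $\|u\|\le1$ and $\Ex[u\otimes u]=\Sigma$. Fix $p\in(0,1)$, and for real $s$ define
\begin{align*}
A_s:=(1-s)I+\frac sp\,\Sigma .
\end{align*}
Then, for every $s\in[0,1]$ and $g\in\cF$, the vector $g^+:=g-\ip{u}{g}A_{s/2}^{-1}u$ satisfies
\begin{align*}
\Ex\ip{g^+}{A_sg^+}\le(1-p)\ip{g}{A_{s'}g},\qquad\text{where } s':=s-\frac p{1-p}.
\end{align*}
\end{lemma}

\begin{proof}
Let $Z:=\Sigma/p-I\succeq-I$, so that $A_s=I+sZ$ and $\Sigma=p(I+Z)$. Since $A_{s/2}\succeq\frac12I$, the operator $P:=A_{s/2}^{-1}$ is bounded. All of these operators commute. From $A_{s/2}^2=A_s+s^2Z^2/4$ we get $PA_sP\preceq I$, and hence $\ip{Pu}{A_sPu}\le1$. Expanding the square gives
\begin{align}\label{eq:expand}
\Ex\ip{g^+}{A_sg^+}
&=\ip{g}{A_sg}-2\ip{g}{\Sigma PA_sg}+\Ex\big[\ip{u}{g}^2\ip{Pu}{A_sPu}\big]\nonumber\\
&\le\ip{g}{(A_s-2\Sigma PA_s+\Sigma)g}.
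\end{align}
For every real $z\ge-1$,
\begin{align*}
\frac{(1+z)(1+sz)}{1+sz/2}=1+\Big(1+\frac s2\Big)z+\frac{s(2-s)z^2}{4(1+sz/2)}\ge1+\Big(1+\frac s2\Big)z.
\end{align*}
By the spectral theorem, $\Sigma PA_s\succeq p\,(I+(1+s/2)Z)$. The operator in \eqref{eq:expand} is therefore at most
\begin{align*}
I+sZ-2pI-p(2+s)Z+p(I+Z)=(1-p)I+\big(s(1-p)-p\big)Z=(1-p)A_{s'},
\end{align*}
as claimed.
\end{proof}

\noindent A backward recursion for quadratic forms also appears in the analysis of the ordinary Kaczmarz method by \citet{DD26a}. The preconditioner $A_{s/2}^{-1}$ is what keeps our recursion inside a one-parameter family. When $\|u\|=1$ and $\Sigma=pI$, every step of the proof is an equality.

\section{Variational principles for held-out samples}\label{sec:holdout}

The deterministic problem is governed by the polynomial
\begin{align*}
\phi(r):=\frac rm\prod_{M=m+1}^{N}\Big(1-\frac rM\Big).
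\end{align*}
At an integer $j$, it is the average error caused by a point that occurs $j$ times in $S$ and may be absent from $\Sin$. The following theorem says that no data set does more harm than a repeated point, provided that fractional multiplicities are allowed.

\begin{theorem}\label{thm:det}
For all $n,m\ge1$,
\begin{align*}
\max_{j\in\{1,\dots,m\}}\phi(j)\;\le\;V(n,m)\;\le\;\max_{r\in[1,m]}\phi(r).
\end{align*}
The upper bound is achieved by a rule that is linear in the labels.
\end{theorem}

\begin{proof}
For the lower bound, take a unit vector $e_1$ and a sign $\tau$. Let $S$ consist of $j$ copies of $(e_1,\tau)$ and $N-j$ copies of $(0,0)$, so that $R=\|\hat f_S\|=1$. A fraction $\prod_{M=m+1}^N(1-j/M)$ of the sets $J$ miss all $j$ copies. For such $J$ the rule returns the same model for both signs, and the mean of its two losses is at least $j/m$. So the left side of \eqref{eq:det} is at least $\phi(j)$ for one of the signs.

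For the upper bound, let $r$ maximize $\phi$ on $[1,m]$. For $k=1,\dots,n$, put
\begin{align*}
M_k:=N-k+1,\qquad a_k:=\frac r{M_k-r},
\end{align*}
so that $r\phi'(r)/\phi(r)=1-\sum_ka_k$. We cannot have $r=m>1$, because then $a_n=m>1$ and $\phi'(r)<0$. If $m=1$, then $a_n=1$. The first-order condition therefore gives, in all cases,
\begin{align}\label{eq:foc}
\sum_{k=1}^na_k\ge1,\qquad\text{with equality if }r>1.
\end{align}
Define $s_k:=\min\{1,a_1+\dots+a_k\}$ and $\theta_k:=(s_k-s_{k-1})/a_k\in[0,1]$. Then $s_0=0$ and $s_n=1$. By \eqref{eq:foc}, $\theta_k<1$ is possible only if $r=1$ and $s_k=1$.

Given an ordering $i_1,\dots,i_n$ of $J$, let $T_k:=\sum_{i\notin\{i_1,\dots,i_k\}}u_i\otimes u_i$, where $i$ ranges over $\{1,\dots,N\}$. Starting from $f_0:=0$, set
\begin{align*}
f_k:=f_{k-1}+\theta_k\big(y_{i_k}-\ip{u_{i_k}}{f_{k-1}}\big)\Big[\Big(1-\frac{s_k}2\Big)I+\frac{s_k}{2r}T_{k-1}\Big]^{-1}u_{i_k}.
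\end{align*}
Our rule returns the average $f_J$ of $f_n$ over the $n!$ orderings of $J$. By convexity, the left side of \eqref{eq:det} is at most $\Ex L(\Sout,f_n)$, where $\Ex$ averages over all sequences $i_1,\dots,i_n$ of distinct indices.

Let $g_k:=\hat f_S-f_k$, and consider the convex quadratic forms
\begin{align*}
\Phi_k(g):=(1-s_k)\|g\|^2+\frac{s_k}r\ip{g}{T_kg}.
\end{align*}
We claim that
\begin{align}\label{eq:contract}
\Ex\big[\Phi_k(g_k)\,\big|\,i_1,\dots,i_{k-1}\big]\le\Big(1-\frac r{M_k}\Big)\Phi_{k-1}(g_{k-1}).
\end{align}
Fix $i_1,\dots,i_{k-1}$ and write $g:=g_{k-1}$. The second moment of $u_{i_k}$ is then $T_{k-1}/M_k$. We apply Lemma~\ref{lem:step} with $p=r/M_k$ and $s=s_k$. For this choice, $A_s=(1-s)I+(s/r)T_{k-1}$ and $p/(1-p)=a_k$, and we have $g_k=\theta_kg^++(1-\theta_k)g$. Since $T_k\preceq T_{k-1}$,
\begin{align}\label{eq:full}
\Ex\,\Phi_k(g^+)\le\Ex\ip{g^+}{A_{s_k}g^+}\le(1-p)\ip{g}{A_{s_k-a_k}g}.
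\end{align}
If $\theta_k=1$, this is \eqref{eq:contract}. Otherwise $r=s_k=1$, and $\Ex T_k=(1-1/M_k)T_{k-1}$ gives
\begin{align}\label{eq:idle}
\Ex\,\Phi_k(g)=(1-p)\ip{g}{A_{s_k}g}.
\end{align}
Combine \eqref{eq:full} and \eqref{eq:idle} with weights $\theta_k$ and $1-\theta_k$. As $\Phi_k$ is convex, $A_s$ is affine in $s$, and $s_k-\theta_ka_k=s_{k-1}$, we again obtain \eqref{eq:contract}.

Finally, $\Phi_0(g_0)=\|\hat f_S\|^2$ and $\Phi_n(g_n)=(m/r)L(\Sout,f_n)$. Iterating \eqref{eq:contract} yields $\Ex L(\Sout,f_n)\le\phi(r)\|\hat f_S\|^2$.
\end{proof}

\begin{corollary}\label{cor:det}
The following statements hold.
\begin{itemize}
\item[(a)] If $\sum_{l=m}^{N-1}1/l\ge1$, then $V(n,m)=1/(n+m)$. This covers $m=1$ and all $n\ge(e-1)m$.
\item[(b)] The two bounds in Theorem~\ref{thm:det} always differ by a factor of at most $9/8$.
\item[(c)] $V(n,m)\le(1+n/m)\,c_n$, and $V(n,m)\to c_n$ as $m\to\infty$.
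\end{itemize}
\end{corollary}

\begin{proof}
(a) The hypothesis says that $\phi'(1)\le0$. Since $\phi$ is log-concave on $[1,m]$, both maxima equal $\phi(1)=1/N$. The sum is at least $1$ if $m=1$, and it is always at least $\ln(N/m)$.

(b) We may assume that the maximizer $r$ exceeds $1$, so that $\sum_ka_k=1$. Let $j$ be an integer nearest to $r$, and write $j=r(1+z)$. Then $1\le j\le m$ and $|z|\le1/3$, and
\begin{align*}
\frac{\phi(j)}{\phi(r)}=(1+z)\prod_{k=1}^n(1-a_kz)\ge(1+z)(1-z)\ge\frac89.
\end{align*}

(c) We have $\phi(r)\le\frac Nm\cdot\frac rN(1-\frac rN)^n\le\frac Nmc_n$. On the other hand, $\phi(\lceil m/(n+1)\rceil)\to c_n$.
\end{proof}

\begin{remark}
Fractional multiplicities do occur. Let $n=1$, and let $u_1,\dots,u_N$ be unit vectors along equally spaced lines in a plane, so that $\sum_iu_i\otimes u_i=(N/2)I$ on that plane. Draw the target uniformly from the unit circle. Given one measurement, the component of the target orthogonal to it has a symmetric sign, and its mean square is $1/2$. Hence $V(1,m)\ge N/(4m)=\phi(N/2)$, and the upper bound is exact whenever $\dim\cF\ge2$.
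\end{remark}

\paragraph{Passing to i.i.d.\ data.} If all $N$ points are i.i.d., exchangeability turns \eqref{eq:det} into the bound $vR^2B^2$ on the expected out-of-sample error. Corollary~\ref{cor:det} shows that the best constant obtained in this way is $1/(n+1)$ for $m=1$, and tends to $c_n$ as $m\to\infty$. In the limit, the update takes a simple form. Starting from $f_0:=0$, let
\begin{align}\label{eq:alg}
f_k:=f_{k-1}+\big(y_k-\ip{u_k}{f_{k-1}}\big)\Big[\Big(1-\frac k{2n}\Big)R^2I+\frac{k(n+1)}{2n}\Sigma\Big]^{-1}u_k,\qquad k=1,\dots,n.
\end{align}
Our main result is that this algorithm, which does not need to know $B$, is exactly minimax.

\begin{theorem}\label{thm:iid}
For every $n\ge1$, every $\mu$ with $\|u\|\le R$ almost surely, and every $f_\star\in\cF$, the algorithm \eqref{eq:alg} satisfies
\begin{align*}
\Ex L_\mu(f_n)\le\frac{n^n}{(n+1)^{n+1}}\,R^2\|f_\star\|^2.
\end{align*}
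Conversely, there is such a $\mu$ on which every algorithm, even a randomized one that knows $\mu$, has expected error at least $c_nR^2B^2$ for some $f_\star$ with $\|f_\star\|\le B$.
\end{theorem}

\begin{proof}
Let $p:=1/(n+1)$, so that $p/(1-p)=1/n$, and let $g_k:=f_\star-f_k$. Conditionally on the past, step $k$ of \eqref{eq:alg} is the step of Lemma~\ref{lem:step} with $s=k/n$. Hence
\begin{align*}
\Ex\ip{g_k}{A_{k/n}g_k}\le(1-p)\,\Ex\ip{g_{k-1}}{A_{(k-1)/n}g_{k-1}}.
\end{align*}
Since $A_0=I$ and $A_1=\Sigma/p$, we get $\Ex L_\mu(f_n)\le p(1-p)^n\|f_\star\|^2$.

The converse is the classical example. Let $u=e_1$ with probability $p$ and $u=0$ otherwise, and let $f_\star=\pm Be_1$. With probability $(1-p)^n$ the sample is identically zero. In that event the output does not depend on the sign, and the mean of its two errors is at least $pB^2$.
\end{proof}

\begin{remark}
The same proof covers a bound on the size of the labels. Suppose we also know that $\Ex y^2\le Y^2$, where $p:=Y^2/(R^2B^2)\in(0,1/(n+1)]$. Applying Lemma~\ref{lem:step} with this $p$ and with $s=1-(n-k)p/(1-p)$ at step $k$ gives expected error at most $Y^2(1-p)^n$. An atom of mass $p$ shows that this, too, is the exact minimax value.
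\end{remark}

\paragraph{Classification.} \citet{LR23} consider binary labels that admit an interpolant of small norm, and bound the probability of misclassification by $R^2B^2/(n+1)$. When $\Sigma$ is known and $1\ll R^2B^2\le n+1$, the best possible bound is smaller by a factor of $2e$.

\begin{corollary}\label{cor:class}
Suppose that $y=\ip{u}{f_\star}\in\{\pm1\}$ almost surely, with $\|f_\star\|\le B$. Then a randomized classifier based on \eqref{eq:alg} errs with probability at most $\frac12c_nR^2B^2$. If $1\le R^2B^2\le\min\{n+1,\dim\cF\}$, no algorithm can guarantee less than $\frac12c_n(\lfloor R^2B^2\rfloor-1)$, even if it knows $\mu$.
\end{corollary}

\begin{proof}
Let $t:=\ip{u}{f_n}$, and predict $+1$ with probability $\frac12+t$, clipped to $[0,1]$. The probability of an error is at most $\max(\frac12-yt,0)\le\frac12(y-t)^2$, so Theorem~\ref{thm:iid} applies.

For the converse, let $R=1$ and $d:=\lfloor B^2\rfloor-1$, and take orthonormal $e_0,\dots,e_d$. Put mass $1/(n+1)$ on each of $e_1,\dots,e_d$ and the rest on $e_0$. Let $f_\star=\sum_{i=0}^d\tau_ie_i$ with independent uniform signs. The test point is an unseen member of $\{e_1,\dots,e_d\}$ with probability $dc_n$, and it is then misclassified with probability $1/2$.
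\end{proof}

\noindent The lower bound also applies under the weaker margin assumption $y\ip{u}{f_\star}\ge1$. We do not know whether the upper bound does.

\section{A variational principle for the interpolation norm}\label{sec:norm}

The algorithms above need not interpolate the sample. We now show that minimum-norm interpolation does essentially as well, provided that the norm is adapted to the unlabeled data. The norms on the right-hand sides of the bounds remain those of $\cF$. The proof is the usual duality between linear minimax rules and Gaussian priors \citep{Pinsker80,PWX24}. The input it needs is a bound on the Bayes risk, which the preceding section supplies.

\begin{theorem}\label{thm:norm}
Fix $n,m\ge1$ and $\eps>0$.
\begin{itemize}
\item[(a)] For any $u_1,\dots,u_N$ there is a Hilbert norm on their span such that minimum-norm interpolation of $\Sin$ satisfies \eqref{eq:det} with $v=\max_{[1,m]}\phi+\eps$, for every interpolable choice of labels.
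\item[(b)] If $\mu$ is supported on a finite-dimensional subspace, there is a Hilbert norm on that subspace such that minimum-norm interpolation has expected error at most $(c_n+\eps)R^2\|f_\star\|^2$ for every $f_\star$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove both parts at once. Let $\cH$ be the finite-dimensional space in question, identified with a Euclidean space. Projecting the target onto $\cH$ does not change the labels, so we may assume that it lies in $\cH$. Let $\Ex$ denote the average over $J$ in (a), and the expectation over the sample in (b). The loss of an error vector $g$ is $\ip{g}{Qg}$, where $Q=m^{-1}\sum_{i\notin J}u_i\otimes u_i$ in (a) and $Q=\Sigma$ in (b).

Let the columns of $U$ be an orthonormal basis for the span of the in-sample measurements. A rule that is linear in the labels maps a target $f$ to the error $Gf$, where $G=I-XU^\trn$ for some matrix $X$. Theorems~\ref{thm:det} and~\ref{thm:iid} provide such a rule with
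\begin{align}\label{eq:linear}
\Ex[G^\trn QG]\preceq v_0I,
\end{align}
where $v_0=\max_{[1,m]}\phi$ in (a) and $v_0=c_n$ in (b).

For $C\succ0$, the interpolant that minimizes $\ip{h}{C^{-1}h}$ has error map
\begin{align*}
G_C=I-CU(U^\trn CU)^{-1}U^\trn.
\end{align*}
Put $Q_C:=\Ex[G_C^\trn QG_C]$ and $\Psi(C):=\tr(CQ_C)$. As $G_C$ is an orthogonal projection for the inner product defined by $C^{-1}$, its norm is bounded locally in $C$ and uniformly in $U$. By dominated convergence, $Q_C$ is continuous in $C$.

Every linear rule can be written as $G=G_C+X'U^\trn$. Since $G_CCU=0$, it satisfies $GCG^\trn\succeq G_CCG_C^\trn$. Taking for $G$ first the rule in \eqref{eq:linear} and then $G_{C'}$, we obtain
\begin{align*}
\Psi(C)\le v_0\tr C,\qquad\Psi(C)\le\tr(CQ_{C'})\quad\text{for all }C'\succ0.
\end{align*}
The second inequality, used in both directions, gives
\begin{align*}
\tr\big((C'-C)Q_{C'}\big)\le\Psi(C')-\Psi(C)\le\tr\big((C'-C)Q_C\big).
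\end{align*}
Thus $\Psi$ is differentiable, with gradient $Q_C$. By the first inequality, the function
\begin{align*}
C\mapsto\Psi(C)+\ln\det C-(v_0+\eps)\tr C
\end{align*}
is at most $\ln\det C-\eps\tr C$, so it attains its maximum at some $C\succ0$. Its gradient vanishes there, which means that $Q_C=(v_0+\eps)I-C^{-1}\preceq(v_0+\eps)I$.
\end{proof}

\section{Bounds for algorithms without unlabeled data}\label{sec:blind}

We now let $\cF$ be infinite-dimensional, and consider algorithms $\cA$, possibly randomized, that map the labeled sample $S$ to an element of $\cF$ and know nothing about $\mu$ beyond $R=1$. Their minimax error is
\begin{align*}
W_n:=\inf_{\cA}\ \sup_{\mu,\ \|f_\star\|\le1}\ \Ex L_\mu(\cA(S)).
\end{align*}
The results recalled in the introduction give $c_n\le W_n\le1/(n+1)$. The next two theorems show that neither bound has the right leading constant.

\begin{theorem}\label{thm:lower}
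$\liminf_{n\to\infty}nW_n\ge(\ln5)/4>0.402$.
\end{theorem}

The proof uses a random rotation to confine the algorithm to the span of the sample. This device is well known \citep{WV05}, and \citet{RS26} apply it to a design with one large eigenvalue. Our design is a coupon collector's problem with one \emph{small} eigenvalue, and the target is the corresponding eigenvector. Distinct points are then negatively correlated but have equal labels, so fitting the observed points pushes the predictions at the others in the wrong direction.

\begin{proof}
Let $d:=\lceil n/\ln5\rceil$, and regard $\Reals^d$ as a subspace of $\cF$. Let $\mathbf 1$ be the all-ones vector, and put
\begin{align*}
K:=I-\frac1{2d}\mathbf1\mathbf1^\trn,\qquad v_i:=K^{1/2}e_i,\qquad w:=\frac{\mathbf1}{\sqrt d}.
\end{align*}
Then $\|v_i\|\le1$, $\|w\|=1$, and $\ip{v_i}{w}=\eta:=(2d)^{-1/2}$ for all $i$. Draw $O$ from the Haar measure on the orthogonal group of $\Reals^d$. Let $\mu$ be uniform on $Ov_1,\dots,Ov_d$, and let $f_\star:=Ow$. Components of the output orthogonal to $\Reals^d$ have no effect, so we may assume that the output $h$ lies in $\Reals^d$. Its error is $\Lambda(O^\trn h)$, where
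\begin{align*}
\Lambda(x):=\frac1d\sum_{i=1}^d(\ip{v_i}{x}-\eta)^2.
\end{align*}

Condition on the sequence of sampled indices and on the internal randomness of the algorithm. Let $J$ be the set of indices that occur, let $\Pi$ be the orthogonal projection onto the span of $\{v_i:i\in J\}$, and let $\Theta:=2\Pi-I$. The matrices $O$ and $O\Theta$ have the same law. They also produce the same sample, and hence the same $h$. By convexity,
\begin{align*}
\Ex\Lambda(O^\trn h)=\tfrac12\Ex\big[\Lambda(O^\trn h)+\Lambda(\Theta O^\trn h)\big]\ge\Ex\Lambda(\Pi O^\trn h)\ge\min_{x\in\operatorname{ran}\Pi}\Lambda(x).
\end{align*}

Now let $x=\sum_i\alpha_iv_i$ with $\alpha$ supported on $J$, and put $a:=d^{-1}\sum_i\alpha_i$ and $\kappa:=d/|J|-1$. Then $\ip{v_i}{x}=\alpha_i-a/2$, and the Cauchy--Schwarz inequality gives $d^{-1}\sum_i\alpha_i^2\ge(1+\kappa)a^2$. Therefore
\begin{align*}
\Lambda(x)=\Big(\frac a2-\eta\Big)^2+\frac1d\sum_{i=1}^d\alpha_i^2-a^2\ge\Big(\frac a2-\eta\Big)^2+\kappa a^2\ge\frac1{2d}\cdot\frac{4\kappa}{1+4\kappa}.
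\end{align*}
We have $\Ex|J|/d=1-(1-1/d)^n\to4/5$. The variance of $|J|$ is at most $d$, because the events $\{i\in J\}$ are negatively correlated. So $\kappa\to1/4$ in probability, and bounded convergence yields
\begin{align*}
nW_n\ge\frac n{2d}\,\Ex\Big[\frac{4\kappa}{1+4\kappa}\Big]\longrightarrow\frac{\ln5}4,
\end{align*}
which proves the theorem.
\end{proof}

\noindent The proof bounds the error of every element of the span of the sample. It therefore applies to all kernel expansions, however their coefficients are chosen, and in particular to the best of the first $n$ interpolants in Corollary~1 of \citet{RR26}. The algorithm \eqref{eq:alg} escapes the bound because its preconditioner moves it out of the span.

Much of the gain over the leave-one-out bound is nevertheless available inside the span. To show this, we need an elementary inequality.

\begin{lemma}\label{lem:dawson}
For all $x\ge0$, $\ 2\big(\int_0^{\sqrt x}e^{t^2}\,dt\big)^2\le0.52\,(1+e^{2x})$.
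\end{lemma}

\begin{proof}
Write the square as twice the integral of $e^{t^2+t'^2}$ over $0\le t'\le t\le\sqrt x$, and substitute $t'=vt$. The left side becomes
\begin{align*}
2\int_0^1\frac{e^{x(1+v^2)}-1}{1+v^2}\,dv=\sum_{k\ge0}\beta_k\frac{(2x)^{k+1}}{(k+1)!},\qquad\beta_k:=\int_0^1\Big(\frac{1+v^2}2\Big)^kdv.
\end{align*}
The $\beta_k$ decrease, and they begin with $1,\frac23,\frac7{15},\frac{12}{35},\frac{83}{315},\frac{146}{693}$. The right side minus the left side is $1.04+\sum_{k\ge0}(0.52-\beta_k)(2x)^{k+1}/(k+1)!$, which is at least
\begin{align*}
1.04-0.96x-0.294x^2+0.071x^3+0.118x^4+0.068x^5+0.027x^6+0.007x^7.
\end{align*}
By Bernoulli's inequality, $x^l\ge1+\frac l2(x^2-1)$ for $l\ge2$. Applying this to the last five terms leaves $0.713-0.96x+0.324x^2$, which is positive because its discriminant is negative.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f_0:=0$ and $f_k:=f_{k-1}+(y_k-\ip{u_k}{f_{k-1}})u_k$. With $b:=\sqrt n$, define
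\begin{align*}
w_j:=\sqrt{b+j+1}-\sqrt{b+j},\qquad\Omega:=\sum_{j=0}^nw_j,\qquad\bar f:=\frac1\Omega\sum_{j=0}^nw_jf_{n-j}.
\end{align*}
If $\|u\|\le1$ almost surely, then
\begin{align*}
\Ex L_\mu(\bar f)\le\frac2{\Omega^2}\Big(\sqrt{0.26}+\frac1{2\sqrt b}\Big)^2\|f_\star\|^2.
\end{align*}
Consequently, $\limsup_{n\to\infty}nW_n\le0.52$.
\end{theorem}

\begin{proof}
We use the standard decomposition of the iteration into its mean and martingale parts \citep[see, e.g.,][]{BM13}. Let $g_k:=f_\star-f_k$, $\xi_0:=f_\star$, and $\xi_k:=(\Sigma-u_k\otimes u_k)g_{k-1}$ for $k\ge1$. Then
\begin{align}\label{eq:duhamel}
g_k=\sum_{l=0}^k(I-\Sigma)^{k-l}\xi_l.
\end{align}
For $k\ge1$, $\xi_k$ has mean zero given the past. So $\Ex\ip{\xi_k}{A\xi_l}=0$ for $k\ne l$ and every fixed bounded operator $A$. Bounding a variance by a second moment, and using $\|u_k\|\le1$, we also have
\begin{align*}
\Ex\|\xi_k\|^2\le\Ex\ip{u_k}{g_{k-1}}^2\le\Ex\|g_{k-1}\|^2-\Ex\|g_k\|^2.
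\end{align*}
Summing gives $\sum_{k=0}^n\Ex\|\xi_k\|^2+\Ex\|g_n\|^2\le2\|f_\star\|^2$. We keep the last term on the left and expand it using \eqref{eq:duhamel}:
\begin{align}\label{eq:energy}
\sum_{k=0}^n\Ex\big\langle\xi_k,\big(I+(I-\Sigma)^{2(n-k)}\big)\xi_k\big\rangle\le2\|f_\star\|^2.
\end{align}

Let $H_r(\sigma):=\sum_{j=0}^rw_j(1-\sigma)^{r-j}$. By \eqref{eq:duhamel}, $\Omega(f_\star-\bar f)=\sum_{k=0}^nH_{n-k}(\Sigma)\xi_k$, and hence
\begin{align}\label{eq:risk}
\Omega^2\,\Ex L_\mu(\bar f)=\sum_{k=0}^n\Ex\big\langle\xi_k,\Sigma H_{n-k}(\Sigma)^2\xi_k\big\rangle.
\end{align}
It remains to compare \eqref{eq:risk} with \eqref{eq:energy} term by term. Let $\sigma\in(0,1)$, and write $1-\sigma=e^{-\lambda}$, so that $\sigma\le\lambda$. We have $w_j\le\int_j^{j+1}dv/(2\sqrt v)$ and $w_r\le1/(2\sqrt b)$. Therefore
\begin{align*}
\sqrt\sigma\,H_r(\sigma)&\le\sqrt\lambda\int_0^r\frac{e^{-\lambda(r-v)}}{2\sqrt v}\,dv+\frac1{2\sqrt b}
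=e^{-\lambda r}\int_0^{\sqrt{\lambda r}}e^{t^2}\,dt+\frac1{2\sqrt b}\\
&\le\Big(\sqrt{0.26}+\frac1{2\sqrt b}\Big)\sqrt{1+(1-\sigma)^{2r}},
\end{align*}
where the last step uses Lemma~\ref{lem:dawson} with $x=\lambda r$. By continuity this holds on all of $[0,1]$, which contains the spectrum of $\Sigma$. Squaring and applying the spectral theorem proves the first claim. The second follows because $\Omega=\sqrt{b+n+1}-\sqrt b\sim\sqrt n$.
\end{proof}

\noindent Thus the bound $R^2B^2/n$ can be improved asymptotically by a factor of exactly $e$ when the second moments are known. For linear predictors computed from the labeled sample alone, the best factor lies between $1.92$ and $2.49$, and its exact value remains open.

\begin{thebibliography}{99}

\bibitem[Asilis et~al.(2024)]{ADDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Regularization and optimal multiclass learning.
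In \emph{Conference on Learning Theory}, 2024.

\bibitem[Ayme and Loureiro(2025)]{AL25}
A.~Ayme and B.~Loureiro.
Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid.
arXiv:2509.21174, 2025.

\bibitem[Bach and Moulines(2013)]{BM13}
F.~Bach and E.~Moulines.
Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Berthier et~al.(2020)]{BBG20}
R.~Berthier, F.~Bach, and P.~Gaillard.
Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW96}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

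\bibitem[Derezi\'nski and Dong(2026a)]{DD26a}
M.~Derezi\'nski and X.~Dong.
Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size.
arXiv:2604.09909, 2026.

\bibitem[Derezi\'nski and Dong(2026b)]{DD26b}
M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[Dughmi et~al.(2024)]{DKY24}
S.~Dughmi, Y.~H. Kalayci, and G.~York.
Is transductive learning equivalent to PAC learning?
arXiv:2405.05190, 2024.

\bibitem[Li et~al.(2001)]{LLS01}
Y.~Li, P.~M. Long, and A.~Srinivasan.
The one-inclusion graph algorithm is near-optimal for the prediction model of learning.
\emph{IEEE Transactions on Information Theory}, 47(3), 2001.

\bibitem[Liang and Recht(2023)]{LR23}
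T.~Liang and B.~Recht.
Interpolating classifiers make few mistakes.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Mourtada(2022)]{Mourtada22}
J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices.
\emph{Annals of Statistics}, 50(4), 2022.

\bibitem[Mourtada and Rosasco(2022)]{MR22}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem[Pathak et~al.(2024)]{PWX24}
R.~Pathak, M.~J. Wainwright, and L.~Xiao.
Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints.
\emph{Annals of Statistics}, 52(6), 2024.

\bibitem[Pinsker(1980)]{Pinsker80}
M.~S. Pinsker.
Optimal filtering of square-integrable signals in Gaussian noise.
\emph{Problems of Information Transmission}, 16(2), 1980.

\bibitem[Raginsky and Recht(2026)]{RR26}
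M.~Raginsky and B.~Recht.
Separating geometry from probability in the analysis of generalization.
arXiv:2604.19560, 2026.

\bibitem[Ranade and Sahai(2026)]{RS26}
G.~Ranade and A.~Sahai.
The fourth quadrant: A stylized view of benign misfitting.
arXiv:2608.01032, 2026.

\bibitem[Tolstikhin and Lopez-Paz(2016)]{TL16}
I.~Tolstikhin and D.~Lopez-Paz.
Minimax lower bounds for realizable transductive classification.
arXiv:1602.03027, 2016.

\bibitem[Vapnik(1998)]{Vapnik98}
V.~N. Vapnik.
\emph{Statistical Learning Theory}.
Wiley, 1998.

\bibitem[Warmuth and Vishwanathan(2005)]{WV05}
M.~K. Warmuth and S.~V.~N. Vishwanathan.
Leaving the span.
In \emph{Conference on Learning Theory}, 2005.

\end{thebibliography}

\end{document}
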